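# Parameter-Uniform Convergence of PINNs with Learned Test Functions for Nonlinear Transport Problems with Moving Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) for singularly perturbed problems often multiply the residual by a test function chosen in advance. We let the test function be learned with the network, which amounts to minimizing the $L^1$ norm of the strong residual. We consider weakly coupled nonlinear convection–diffusion–reaction systems on $(0,1)^d$ with Dirichlet conditions, smooth coefficients, a bounded solution and well-prepared initial data of bounded variation. We prove that tanh networks with at most two hidden layers and $N$ parameters attain a loss of at most $CN^{-1/(9d+9)}$, where $C$ is independent of all diffusion parameters. Nothing is assumed about the layers, which may form, move, collide and meet the boundary. Near-minimizers of the exactly integrated loss, among networks with bounded values and bounded scaled gradients, therefore converge uniformly in the parameters. The convergence holds in $L^1$, weakly for the energy density, and in the energy norm when the convection is linear. In contrast, for a one-dimensional shock problem with a smooth, nowhere analytic flux, the mean-square loss with any fixed positive test function leaves an error that no network size removes as the diffusion vanishes. This holds with or without gradient enhancement.

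## 1. Introduction

Physics-informed neural networks [2] approximate the solution of a differential equation by minimizing its residual. They are attractive for transport problems with small diffusion $\varepsilon$, because one neuron can represent a front of any width, position and orientation. One may hope that the network size needed for a given accuracy does not depend on $\varepsilon$, even when the layers are unknown.

Several variants pursue this goal. Gradient-enhanced PINNs (gPINNs) [3] penalize derivatives of the residual. Semi-analytic PINNs [4] add layer correctors, and the method of [5] weights the residual by the distance to the boundary. The ENPINN of Maity, Das, Patawari and Jagtap [1] multiplies the residual by a test function that vanishes on the boundary and penalizes the product together with its gradient, in order to control the energy norm. Their existence theorem concerns a two-point problem with constant coefficients and gives no bound on the network size. They close with two open directions: moving layers, and learnable test operators that reduce the cost of residual derivatives.

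The available theory does not reach these problems. Parameter-uniform expression rates are known for linear two-point problems [6, 7]. For viscous conservation laws, the PINN estimate of [8] has constants that grow with the gradient of the solution. The failure of the usual residual at shocks is analyzed in [9, 10]. The convergent methods of [11, 12] use entropy formulations of the inviscid equation and structural assumptions on its solution. Likewise, the classical way of producing a small viscous residual, by inserting travelling waves into an inviscid solution [18], requires piecewise smoothness. No such structure is known for general data in several dimensions.

This work addresses both directions of [1]. Under hypotheses (H1)–(H3) below, and for exactly integrated losses, the main contributions are the following.

- **Existence.** In every dimension, tanh networks of size $C\delta^{-9(d+1)}$ have strong residual at most $\delta$ in $L^1$, uniformly in the diffusion parameters (Theorem 4.1). To our knowledge, no parameter-independent size bound was known for multidimensional nonlinear convection with general data.
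- **Convergence.** With a learned test function, near-minimizers converge uniformly in $L^1$ and weakly in energy density. For linear convection they converge in the energy norm (Theorems 5.1 and 5.2).
- **Failure of fixed test functions.** For a shock problem with a nowhere analytic flux, PINN, gPINN and ENPINN with fixed penalty weights do not converge uniformly, whatever fixed positive test function is used (Theorem 5.3).
- **Structure.** The main tool is that, after a forcing that is small in $L^1$, the solution is nearly one-dimensional on a prescribed scale independent of $\varepsilon$ (Theorem 2.2).

Several ingredients are borrowed. Residual minimization in $L^1$ and its reweighted form go back to Lavery, Jiang and Guermond [13–15]. Guermond and Popov [16] proved that it selects the viscosity solution for one-dimensional linear transport, and solution-dependent weights for PINNs appear in [17]. Our forcing is a time-delayed version of Rosenau's regularization [19], and we measure flatness by De Giorgi's excess [20]. We also use the boundary computation of [21], Kruzhkov's entropies [22], a boundary weight of Otto's type [23], and a partition-of-unity ansatz as in [24]. The new observation is that the relaxation term dissipates exactly the excess of the graph on a chosen scale.

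Section 2 formulates the problem and describes its layers, and Section 3 defines the method. Sections 4 and 5 state the existence and error estimates. Section 6 treats model problems and Section 7 concludes. The proofs are in the appendices.

## 2. Mathematical Formulation and Properties of the Continuous Solution

### 2.1. Governing problem

Let $\Omega_s=(0,1)^d$, $\Omega=(0,T)\times\Omega_s$ and $\Sigma=(0,T)\times\partial\Omega_s$. We write $z=(t,x)$ and $D=(\partial_t,\nabla)$, and $e_0$ is the unit vector in the time direction. For $k=1,\dots,m$ and arbitrary $\varepsilon_k\in(0,1]$, consider

$$
\partial_tu_k+A_k(z,u_k)\cdot\nabla u_k-\varepsilon_k\Delta u_k=S_k(z,u)\ \text{ in }\Omega,\qquad u_k|_\Sigma=0,\qquad u_k(0,\cdot)=\xi_k. \tag{2.1}
$$

We assume the following.

- **(H1)** $A_k:\overline\Omega\times\mathbb R\to\mathbb R^d$ and $S_k:\overline\Omega\times\mathbb R^m\to\mathbb R$ are $C^\infty$. On the set where all unknowns have modulus at most $r$, their $C^1$ norms are at most $K(r)$.
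- **(H2)** $\xi_k\in C^2(\overline\Omega_s)$ vanishes on $\partial\Omega_s$, and $\varepsilon_k\|\nabla\xi_k\|_{L^\infty}+\|\nabla\xi_k\|_{L^1}+\varepsilon_k\|\Delta\xi_k\|_{L^1}\le K_0$.
- **(H3)** The solution exists on $[0,T]$, and $|u_k|\le K_0$.

Hypothesis (H2) allows initial layers of width $\varepsilon_k$. There is no sign or convexity condition and no higher compatibility condition. The constants $C,c>0$ depend only on $d,m,T,K_0,K(\cdot)$, and on the number $M$ of Section 3 where it occurs.

We use standard parabolic theory [25] for (2.1) and for the auxiliary problem (A.2). It applies on the cube because odd reflection turns the Dirichlet heat equation into a periodic one. A solution $w$ belongs to $W^{2,1}_p(\Omega)$ for all $p<\infty$, has bounded spatial gradient, and is $C^\infty$ for $t>0$ up to the open faces. Differentiation in time gives $w_t\in C([0,T];L^2)\cap L^2(0,T;H_0^1)$. We call such functions *regular*.

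### 2.2. Nature of the layers

**Lemma 2.1.** *Under (H1)–(H3),*

$$
\varepsilon_k\|\nabla u_k\|_{L^\infty(\Omega)}+\sup_t\int_{\Omega_s}\big(|Du_k|+\varepsilon_k|\Delta u_k|\big)\,dx\le C. \tag{2.2}
$$

*Proof.* See Appendix A.

These bounds say nothing about the shape of the layers. To describe it, fix $k$, drop that index, and put $g(z)=S_k(z,u(z))$. Let $\kappa=2\sqrt{d+1}$. For small $h>0$ and $j\in\mathbb Z^{d+1}$, set $z_j=(t_j,x_j)=hj$ and

$$
B_j=\overline\Omega\cap\big(z_j+(-2h,2h)^{d+1}\big),\qquad B_j^*=\overline\Omega\cap\big(z_j+(-6\kappa h,6\kappa h)^{d+1}\big).
$$

Let $\mathcal J=\{j:B_j\ne\emptyset\}$. The boxes $B_j^*$, $j\in\mathcal J$, have bounded overlap and sides comparable to $h$.

Suppose $j\in\mathcal J$ and $30\kappa h<t_j<T-30\kappa h$. We call $j$ an *interior index* if none of the $2d$ hyperplanes bounding $\Omega_s$ is within distance $3\kappa h$ of $x_j$, and a *face index* if exactly one is. All other $j\in\mathcal J$ are *exceptional*. Let $g_j$ be the mean of $g$ over $B_j^*$ for interior indices, and let $g_j=0$ for face indices.

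**Theorem 2.2.** *Assume (H1)–(H3), $0<h\le c$ and $1\le\lambda\le1/h$. There is a regular function $w$, with the initial and boundary values of $u_k$, such that $|w|\le C$, $\sup_t\|Dw(t)\|_{L^1(\Omega_s)}\le C$ and*

$$
\|w_t+A(z,w)\cdot\nabla w-\varepsilon\Delta w-g\|_{L^1(\Omega)}\le C\lambda h. \tag{2.3}
$$

*Moreover, there are unit vectors $n_j\in\mathbb R^{d+1}$, equal to the inner normal for face indices, such that*

$$
\sum_{j\ \mathrm{not\ exceptional}}\ \int_{B_j^*}\big|\Pi_j(Dw-g_je_0)\big|\,dz\le C\lambda^{-1/2}, \tag{2.4}
$$

*where $\Pi_j$ is the orthogonal projection onto $n_j^\perp$.*

*Proof.* See Appendix A.

**Remark 2.3.** For $1\ll\lambda\ll1/h$ both bounds are small. Then $w-g_jt$ is, on average over the boxes, nearly a function of the single variable $n_j\cdot z$. The number of boxes does not depend on $\varepsilon$.

## 3. Formulation of the Method

### 3.1. Network architecture

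The *size* of a feedforward tanh network with affine output layer is the number of its nonzero weights and biases. Their magnitudes are not restricted. Let $\mathcal H_{N,M}$ be the set of $v=(v_1,\dots,v_m)$ whose components are such networks, with at most two hidden layers and size at most $N$, and which satisfy

$$
|v_k|+\varepsilon_k|\nabla v_k|\le M\quad\text{in }\Omega. \tag{3.1}
$$

By Lemma 2.1, the exact solution satisfies (3.1) with a parameter-independent $M$.

### 3.2. Residuals and loss function

The interior residual is

$$
\mathcal R_k[v]=\partial_tv_k+A_k(z,v_k)\cdot\nabla v_k-\varepsilon_k\Delta v_k-S_k(z,v).
$$

As in [1], we multiply it by a test function $\mathbb V_k$. Here $\mathbb V_k$ is an unknown positive continuous function, and small values of it are penalized:

$$
\mathcal L(v,\mathbb V)=\sum_k\left(\frac12\int_\Omega\big(|\mathbb V_k\mathcal R_k[v]|^2+\mathbb V_k^{-2}\big)+\int_\Sigma|v_k|+\int_{\Omega_s}|v_k(0,\cdot)-\xi_k|\right). \tag{3.2}
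$$

The loss is minimized in both arguments. It contains no residual derivatives and no information about the layers. By the arithmetic–geometric mean inequality,

$$
\mathcal L(v):=\inf_{\mathbb V}\mathcal L(v,\mathbb V)=\sum_k\Big(\|\mathcal R_k[v]\|_{L^1(\Omega)}+\|v_k\|_{L^1(\Sigma)}+\|v_k(0,\cdot)-\xi_k\|_{L^1(\Omega_s)}\Big). \tag{3.3}
$$

The explicit choice $\mathbb V_k=(\mathcal R_k[v]^2+\eta^2)^{-1/4}$, with $\eta>0$, attains this infimum up to $mT\eta$.

## 4. Existence of Networks with Small Loss

**Theorem 4.1.** *Assume (H1)–(H3). There are $M_0$ and $C$, independent of $\varepsilon_1,\dots,\varepsilon_m$, such that for every $N\ge1$ some $v\in\mathcal H_{N,M_0}$ satisfies*

$$
\mathcal L(v)\le C\,N^{-1/(9d+9)}.
$$

*Proof.* See Appendix B.

**Remark 4.2.** The residual is that of the given equation, with its true diffusion. Artificial viscosity would give a small $L^1$ error, but it leaves a residual of order one in $L^1$ at a shock or an outflow layer.

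## 5. Error Estimation and Convergence

### 5.1. Error in terms of the loss

The energy norm of the $k$-th component is given by $\|\phi\|_{E,k}^2=\|\phi\|_{L^2(\Omega)}^2+\varepsilon_k\|\nabla\phi\|_{L^2(\Omega)}^2$.

**Theorem 5.1.** *Assume (H1)–(H3), and let $v\in C^2(\overline\Omega)^m$ satisfy (3.1). Then the following hold for every $k$.*

*(i) $\|v_k-u_k\|_{L^1(\Omega)}\le C\mathcal L(v)$.*

*(ii) If $A_k$ does not depend on $u_k$, then $\|v_k-u_k\|_{E,k}^2\le C\mathcal L(v)$.*

*(iii) For every $\varphi\in C^2(\overline\Omega)$ with $\varphi(T,\cdot)=0$ and every continuous $\psi:\mathbb R\to[-1,1]$,*

$$
\left|\int_\Omega\varphi\,\varepsilon_k\big(\psi(v_k)|\nabla v_k|^2-\psi(u_k)|\nabla u_k|^2\big)\right|\le C\|\varphi\|_{C^2}\,\mathcal L(v).
$$

*Proof.* See Appendix C.

One should not expect (ii) for nonlinear convection. Translating a shock of width $\varepsilon$ by $\sqrt\varepsilon$ is a small change in $L^1$ but a change of order one in the energy norm. Part (iii) is insensitive to such translations. It says that the network carries the correct energy in each region and at each level of the solution.

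### 5.2. Parameter-uniform convergence

**Theorem 5.2.** *Assume (H1)–(H3) and $M\ge M_0$. Let $(v^*,\mathbb V^*)$ minimize (3.2) over $v\in\mathcal H_{N,M}$ and all test functions, up to a tolerance $\tau\ge0$. Then (i)–(iii) hold for $v^*$ with $\mathcal L(v)$ replaced by $N^{-1/(9d+9)}+\tau$. In particular,*

$$
\|v^*-u\|_{L^1(\Omega)}\le C\big(N^{-1/(9d+9)}+\tau\big)\qquad\text{for all }\varepsilon_1,\dots,\varepsilon_m\in(0,1].
$$

*Proof.* By (3.3) and Theorem 4.1, $\mathcal L(v^*)\le\mathcal L(v^*,\mathbb V^*)\le CN^{-1/(9d+9)}+\tau$. Apply Theorem 5.1. ∎

### 5.3. Failure of fixed test functions

Take $d=m=T=1$ and $S=0$. Let $A=A(u)$ be $C^\infty$ and analytic on no interval, with $A(0)=0$ and $1\le A'\le2$. Let $\xi\in C_c^\infty(\frac13,\frac23)$ satisfy $0\le\xi\le\frac1{10}$ and $\min\xi'<-1$. The solutions $u_\varepsilon$ develop a moving shock layer. Hypotheses (H1)–(H3) hold, so Theorem 5.2 applies.

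Fix $\mathbb V\in C^1(\overline\Omega)$, positive in $\Omega$, and weights $\lambda_1,\lambda_2,\lambda_3\ge0$, all independent of $\varepsilon$. Put

$$
\mathcal L_{\rm fix}(v)=\|\mathbb V\mathcal R[v]\|_{L^2(\Omega)}^2+\lambda_1\|\partial_x(\mathbb V\mathcal R[v])\|_{L^2(\Omega)}^2+\lambda_2\|v\|_{L^2(\Sigma)}^2+\lambda_3\|v(0,\cdot)-\xi\|_{L^2(\Omega_s)}^2 .
$$

This includes the PINN loss, the gPINN loss with spatial derivatives, and the WLPINN and ENPINN losses of [1].

**Theorem 5.3.** *For this problem and every $M$ there is $c_*>0$ with the following property. Let $N$ be arbitrary, and let $v_\varepsilon$ be tanh networks of any depth and of size at most $N$ that satisfy (3.1) and $\mathcal L_{\rm fix}(v_\varepsilon)\le\mathcal L_{\rm fix}(0)+1$. Then*

$$
\liminf_{\varepsilon\to0}\|v_\varepsilon-u_\varepsilon\|_{L^1(\Omega)}\ge c_* .
$$

*Proof.* See Appendix D.

The constant $c_*$ does not depend on $N$, and every minimizer up to tolerance one satisfies the condition on the loss.

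## 6. Model Problems

Our results apply to the model equations of [1]. In each example the data are smooth and parameter-independent, and the initial and boundary values agree on $\partial\Omega_s$.

**Example 6.1 (two parameters).** For $u_t-\varepsilon\Delta u+\mu a\cdot\nabla u+bu=f$, (H3) follows from the maximum principle. The energy error is at most $C(N^{-1/(9d+9)}+\tau)^{1/2}$ for all $0<\varepsilon\le1$ and $0\le\mu\le1$. Turning points and characteristic boundaries are allowed.

**Example 6.2 (combustion).** Replace $f-bu$ by $\sigma e^{\gamma u}$, with $\sigma,\gamma>0$, and let $\xi=0$. Then $0\le u\le-\gamma^{-1}\ln(1-\sigma\gamma t)$, so the same bound holds for $T<1/(\sigma\gamma)$.

**Example 6.3 (Burgers equations).** For $S=0$, (H3) holds for every $A(u)$. This covers $A=(u,u)$, as well as fluxes such as $A=(u,u^2)$ that do not reduce to one dimension. Conclusions (i) and (iii) hold through the formation and interaction of shocks.

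**Example 6.4 (coupled system).** The linear system of [1], with diffusion matrix $\operatorname{diag}(\varepsilon,\mu)$, takes the form (2.1) after its boundary data are subtracted. Both components converge in their energy norms, uniformly in $\varepsilon$ and $\mu$.

## 7. Conclusions

Under (H1)–(H3), learning the test function makes strong-form residual minimization converge at an algebraic rate independent of the diffusion parameters, with no knowledge of the layers. A fixed test function cannot achieve this for all smooth fluxes.

The results concern exactly integrated losses and near-minimizers under the constraint (3.1). We do not analyze quadrature or the optimizer, and we do not claim that the exponent is sharp. Systems coupled through the convection, such as the Euler equations, are not covered.

## Appendix A. Structure of the Layers

### A.1. An inequality for the area of the graph

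**Lemma A.1.** *Let $w$ be regular, with $|w|\le C$ and $w|_\Sigma=0$. Suppose that $w_t+A(z,w)\cdot\nabla w-\varepsilon\Delta w=\Phi$, where $\Phi\in H^1(\Omega)\cap C(\overline\Omega)$. Put $J=(1+|Dw|^2)^{1/2}$ and $\alpha(t)=\int_{\Omega_s}J\,dx$. Then*

$$
\alpha(t)\le\alpha(0)+\int_0^t\left(C\alpha+\int_{\Omega_s}\frac{Dw\cdot D\Phi}{J}+\int_{\partial\Omega_s}|\Phi|\right)dt'. \tag{A.1}
$$

*Proof.* Write $a=A(z,w(z))$. Apply $D$ to the equation and multiply by $Dw/J$. Since $J$ is a convex function of $Dw$,

$$
J_t+a\cdot\nabla J-\varepsilon\Delta J\le\frac{Dw\cdot D\Phi}{J}+CJ-(A_u\cdot\nabla w)\frac{|Dw|^2}{J}.
$$

Add $J\operatorname{div}a=J(\operatorname{div}_xA+A_u\cdot\nabla w)$. Because $J-|Dw|^2/J=1/J$, we obtain

$$
J_t+\operatorname{div}(aJ-\varepsilon\nabla J)\le\frac{Dw\cdot D\Phi}{J}+CJ .
$$

On an open face with outer normal $\nu$, the only nonzero component of $Dw$ is $w_\nu$, and the equation reads $\varepsilon w_{\nu\nu}=(a\cdot\nu)w_\nu-\Phi$. Hence

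$$
\varepsilon\partial_\nu J-(a\cdot\nu)J=-\frac{a\cdot\nu+\Phi w_\nu}{J}\le C+|\Phi|.
$$

Integration gives (A.1), since $\alpha\ge1$.

To justify the integration near the faces of codimension two, insert cutoffs that vanish near them. The gradients of these cutoffs are bounded in $L^2$ and have supports of vanishing measure. Since $aJ-\varepsilon\nabla J\in L^2(\Omega)$, the additional term tends to zero. ∎

### A.2. Proof of Lemma 2.1

Apply (A.1) to each $u_k$, with $\Phi=S_k(z,u)$. Then $|D\Phi|\le C\sum_lJ_l$, and $\alpha_k(0)\le C$ by (H2) and the equation. Summing over $k$ and using Gronwall's inequality bounds $\int|Du_k|\,dx$. The equation then bounds $\varepsilon_k\int|\Delta u_k|\,dx$.

Let $X=\|\nabla u_k\|_{L^\infty(\Omega)}$. Duhamel's formula for the reflected problem on the interval $(\max(0,t-s),t)$ gives

$$
X\le\|\nabla\xi_k\|_{L^\infty}+C(\varepsilon_ks)^{-1/2}+C(s/\varepsilon_k)^{1/2}(1+X).
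$$

Taking $s$ to be a small multiple of $\varepsilon_k$ yields $X\le C/\varepsilon_k$. ∎

### A.3. Proof of Theorem 2.2

**Step 1: the relaxed problem.** Fix a smooth probability density $\rho_1$ that is supported in $20\kappa e_0+[-13\kappa,13\kappa]^{d+1}$ and positive on $20\kappa e_0+[-12\kappa,12\kappa]^{d+1}$. Put $\rho=h^{-d-1}\rho_1(\cdot/h)$. Let $w$ solve

$$
w_t+A(z,w)\cdot\nabla w-\varepsilon\Delta w=g+\lambda(\tilde w-w),\qquad w|_\Sigma=0,\qquad w(0,\cdot)=\xi. \tag{A.2}
$$

Here $\tilde w=\rho*w$, where $w$ is extended by $\xi$ for $t<0$ and by zero for $x\notin\Omega_s$.

The function $\tilde w$ is smooth and involves only times before $t-h$. So (A.2) can be solved on successive time intervals of length $h$. Comparison with the increasing function $K_0+t\|g\|_{L^\infty}$ on each interval gives $|w|\le C$.

**Step 2: dissipation of the excess.** Define

$$
\mathbf p=(\mathbf 1_{\Omega_s},Dw)\in\mathbb R^{d+2},\qquad\text{so that}\qquad\rho*\mathbf p=(\rho*\mathbf 1_{\Omega_s},D\tilde w).
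$$

Write $\hat{\mathbf p}=\mathbf p/|\mathbf p|$ for $x\in\Omega_s$. We have $\alpha(t)=\int|\mathbf p|\,dx$, and we use this formula also for $t<0$.

We define a unit vector field $\mathbf n$ on $(0,T)\times\mathbb R^d$ as follows.

- In $\Omega_s$, let $\mathbf n=\hat{\mathbf p}$.
- On the exterior prism $\{x+s\nu:x\in F,\ s>0\}$ over a face $F$, let $\mathbf n=\pm(0,0,\nu)$, with the sign of $\partial_\nu\tilde w$ (and $+$ where it vanishes).
- Elsewhere, let $\mathbf n=(1,0,0)$.

Outside $\Omega_s$ we have $\mathbf n\cdot(\rho*\mathbf p)\ge0$, and on the prisms this quantity equals $|\partial_\nu\tilde w|$. As $\tilde w(t,\cdot)$ has compact support, integration along the normals gives

$$
\int_{\partial\Omega_s}|\tilde w|\le\int_{\mathbb R^d\setminus\Omega_s}\mathbf n\cdot(\rho*\mathbf p)\,dx.
$$

Inside $\Omega_s$,

$$
\frac{Dw\cdot(D\tilde w-Dw)}{J}=\mathbf n\cdot\big((1,D\tilde w)-\mathbf p\big)\le\mathbf n\cdot(\rho*\mathbf p)-|\mathbf p|+(1-\rho*\mathbf 1_{\Omega_s}).
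$$

The last term has integral at most $Ch$.

By Lemma 2.1, $|g|\le C$ and $\int|Dg|\,dx\le C$. Also $\alpha(t)\le C$ for $t\le0$, by (H2) and because $\lambda\|\tilde w(0,\cdot)-\xi\|_{L^1}\le C\lambda h\le C$. Thus (A.1) gives

$$
\alpha(t)\le C+C\int_0^t\alpha+\lambda\int_0^t\left(\int_{\mathbb R^d}\mathbf n\cdot(\rho*\mathbf p)\,dx-\alpha\right)dt'.
$$

For unit vectors, $\mathbf n\cdot\hat{\mathbf p}=1-\frac12|\mathbf n-\hat{\mathbf p}|^2$. Therefore

$$
\mathbf n\cdot(\rho*\mathbf p)=\rho*|\mathbf p|-\tfrac12\mathcal E,\qquad\mathcal E(z)=\int\rho(z-z')\,|\mathbf p(z')|\,|\mathbf n(z)-\hat{\mathbf p}(z')|^2\,dz'.
$$

Since $\rho$ involves only the past,

$$
\int_0^t\!\int_{\mathbb R^d}\rho*|\mathbf p|\le\int_{-Ch}^t\alpha\le Ch+\int_0^t\alpha .
$$

Combining these relations with $\lambda h\le1$, we find

$$
\alpha(t)+\frac\lambda2\int_0^t\!\int_{\mathbb R^d}\mathcal E\le C+C\int_0^t\alpha .
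$$

Gronwall's inequality yields

$$
\sup_t\alpha\le C,\qquad\int_0^T\!\int_{\mathbb R^d}\mathcal E\le C/\lambda. \tag{A.3}
$$

The first bound implies $\|\tilde w-w\|_{L^1(\Omega)}\le Ch$, which is (2.3).

**Step 3: choice of the directions.** For a non-exceptional $j$, choose a cube $Y_j$ of side $h$ inside $z_j+20\kappa he_0+(-6\kappa h,6\kappa h)^{d+1}$. For a face index, choose it in the exterior prism over the nearby face. These cubes lie in $(0,T)\times\mathbb R^d$ and have bounded overlap. Moreover, $\rho(z-z')\ge ch^{-d-1}$ for $z\in Y_j$ and $z'\in B_j^*$.

Let $\mathbf n_j$ be the value of $\mathbf n$ at a point of $Y_j$ where $\mathcal E$ does not exceed its mean over $Y_j$. By (A.3),

$$
\sum_j\int_{B_j^*}|\mathbf p|\,|\mathbf n_j-\hat{\mathbf p}|^2\le C/\lambda .
$$

The Cauchy–Schwarz inequality gives $\sum_j\int_{B_j^*}\big|\mathbf p-|\mathbf p|\mathbf n_j\big|\le C\lambda^{-1/2}$.

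The linear map $L_j(p_0,P)=P-p_0g_je_0$ has norm at most $C$, and $L_j\mathbf p=Dw-g_je_0$ in $\Omega$. Choose a unit vector $n_j$ with $L_j\mathbf n_j\in\mathbb Rn_j$. For a face index, the inner normal is such a vector. Then $|\Pi_jL_j\mathbf p|\le C\big|\mathbf p-|\mathbf p|\mathbf n_j\big|$, and (2.4) follows. ∎

## Appendix B. Proof of Theorem 4.1

### B.1. Reduction to one component

Fix $k$ and $g=S_k(\cdot,u)$. In this appendix we drop the index $k$ and write

$$
\mathcal R[v]=v_t+A(z,v)\cdot\nabla v-\varepsilon\Delta v-g,\qquad\Gamma=\Sigma\cup(\{0\}\times\Omega_s).
$$

For $0<\delta\le c$ we shall construct a network of size $C\delta^{-9(d+1)}$, with at most two hidden layers, such that

$$
|v|+\varepsilon|\nabla v|\le C,\qquad\|\mathcal R[v]\|_{L^1(\Omega)}+\|v-u\|_{L^1(\Gamma)}\le C\delta. \tag{B.1}
$$

This suffices. The proof of Theorem 5.1(i) uses only the Lipschitz constant of the source with respect to the unknown. It therefore applies to the scalar problem with source $g$ and gives $\|v_k-u_k\|_{L^1}\le C\delta$ for every $k$. Replacing $g$ by $S_k(z,v)$ then changes the residual by at most $C\delta$ in $L^1$. Finally, choose $\delta$ in terms of $N$, and take $v=0$ for bounded $N$.

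We use the following fact from [26].

**(P)** A polynomial of degree at most $p$ in $l$ variables is a limit in $C^2_{\rm loc}$ of tanh networks with one hidden layer of $(p+1)^l$ neurons.

To see this, choose $b$ at which no derivative of $\tanh$ vanishes. Every monomial is then a multiple of a derivative of $\omega\mapsto\tanh(\omega\cdot z+b)$ at $\omega=0$. Replace these derivatives by difference quotients on a common grid.

### B.2. The case $\varepsilon\ge\delta^7/8$

Extend $u$ periodically, oddly in each $x_i$ and evenly in $t$. The bounds (2.2) persist on the torus. Put $f=u_t-\varepsilon\Delta u$, so that $f=g-A(z,u)\cdot\nabla u$ in $\Omega$.

The identity $\phi=e^{s\Delta}\phi-\int_0^se^{r\Delta}\Delta\phi\,dr$ implies $\|\nabla\phi\|_{L^1}^2\le C\|\phi\|_{L^1}\|\Delta\phi\|_{L^1}$. For a space-time shift $\zeta$ we have $\|u(\cdot-\zeta)-u\|_{L^1}\le C|\zeta|$. We claim that

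$$
\|\nabla u(\cdot-\zeta)-\nabla u\|_{L^1(\Omega)}+\|f(\cdot-\zeta)-f\|_{L^1(\Omega)}\le C(|\zeta|/\varepsilon)^{1/2}. \tag{B.2}
$$

The bound for $\nabla u$ follows from the two preceding inequalities. For $f$ we may assume $|\zeta|\le\varepsilon$, and we split $\Omega$ into three parts.

- Where $z-\zeta\in\Omega$, use the formula for $f$, the bound for $\nabla u$ just proved, and $|\nabla u|\le C/\varepsilon$.
- Where the shifted time leaves $(0,T)$, use $\sup_t\|f(t)\|_{L^1}\le C$.
- The remaining set has measure at most $C|\zeta|$, and both values of $f$ are bounded there by $C/\varepsilon$.

Let $\mathcal K$ be a tensor-product Jackson kernel of order $p=\lceil\delta^{-9}\rceil$. It is a nonnegative trigonometric polynomial of degree $O(p)$, even in each variable, with $\int\mathcal K=1$ and $\int|\zeta|\mathcal K\le C/p$.

The function $v=\mathcal K*u$ satisfies $|v|+\varepsilon|\nabla v|\le C$, vanishes on $\Sigma$, and has initial error at most $C/p$. Its residual is

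$$
\mathcal R[v]=(\mathcal K*f-f)+A(z,v)\cdot\nabla v-A(z,u)\cdot\nabla u .
$$

By (B.2), its $L^1$ norm is at most $C(p\varepsilon)^{-1/2}+C(p\varepsilon)^{-1}\le C\delta$.

Now $v$ is a sum of $O(p^{d+1})$ exponentials with bounded coefficients and frequencies $O(p)$. Its Taylor polynomial of degree $Cp$ therefore approximates it within $e^{-p}$ in $C^2(\overline\Omega)$. Fact (P) gives (B.1) with size $Cp^{d+1}$.

### B.3. A layer profile

The next lemma produces a transition whose residual is measured by the violation of the shock admissibility conditions.

**Lemma B.1.** *Let $H\in C^2[0,1]$ with $|H'|+|H''|\le C$, and let $0<\delta\le\frac14$ and $p=\lceil\delta^{-6}\rceil$. There are numbers $|a_l|\le2/\delta$ such that*

$$
\Theta(s)=\frac1{2p}\sum_{l=1}^p\Big(1+\tanh\frac{s-a_l}{\delta^2}\Big)
$$

*satisfies $\Theta(0)\le C\delta$, $\|\Theta'\|_{L^\infty}+\|\Theta''\|_{L^1}\le C$ and*

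$$
\int_{-\infty}^0|H'(\Theta)\Theta'-\Theta''|\le H(0)-\min H+C\delta,\qquad\int_0^\infty|H'(\Theta)\Theta'-\Theta''|\le H(1)-\min H+C\delta .
$$

*Proof.* Put

$$
P(\theta)=\big(H(\theta)-\min H+\delta\big)\min\big\{1,\sqrt{\theta/\delta},\sqrt{(1-\theta)/\delta}\big\}.
$$

Let $\Theta_*$ solve $\Theta_*'=P(\Theta_*)$ with $\Theta_*(0)=\delta$. It increases from $0$ to $1$ on an interval of length $\int_0^1P^{-1}\le2/\delta$, and we extend it by constants.

We have $H'(\Theta_*)\Theta_*'-\Theta_*''=(H'-P')(\Theta_*)\Theta_*'$. The function $H'-P'$ vanishes on $(\delta,1-\delta)$. Its $L^1$ norms on $(0,\delta)$ and $(1-\delta,1)$ are at most $H(0)-\min H+C\delta$ and $H(1)-\min H+C\delta$, respectively. So $\Theta_*$ satisfies all the asserted bounds. It remains to find $\Theta$ with $\|\Theta'-\Theta_*'\|_{W^{1,1}(\mathbb R)}\le C\delta$.

On the transition interval, $\Theta_*''=\frac12(P^2)'(\Theta_*)$. Hence $\Theta_*''$ has total variation at most $C/\delta$ on $\mathbb R$. With $\mathcal K(s)=\frac12\delta^{-2}\operatorname{sech}^2(s/\delta^2)$, it follows that

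$$
\|\mathcal K*\Theta_*'-\Theta_*'\|_{W^{1,1}}\le C\delta .
$$

Split the transition interval into $p$ intervals of equal $\Theta_*'$-mass, and move the mass of each to one of its points $a_l$. The total transport cost is at most $2/(p\delta)$. This changes $\mathcal K*\Theta_*'$ into $\Theta'$, with a $W^{1,1}$ error of at most $2(p\delta)^{-1}\|\mathcal K'\|_{W^{1,1}}\le C\delta$. ∎

### B.4. The case $\varepsilon<\delta^7/8$: local networks

Take $w$ from Theorem 2.2 with

$$
h=\delta^5,\qquad\lambda=\delta^{-4}.
$$

The bounds in (2.3) and (2.4) become $C\delta$ and $C\delta^2$. We call a quantity *negligible* if it is $O(\varepsilon^l)$ for every $l$. Since $\delta>\varepsilon^{1/7}$, multiplication by a fixed power of $1/\delta$ or $1/\varepsilon$ preserves this property.

**Lemma B.2.** *For each $j\in\mathcal J$ there is a function $v_j$, the sum of an affine function of $t$ and at most $C\delta^{-7}$ tanh neurons, with $|v_j|+\varepsilon|Dv_j|+\varepsilon^3|D^2v_j|\le C$ on $\overline\Omega$. These functions satisfy*

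$$
\sum_j\int_{B_j}\big(|Dv_j|+\varepsilon|\Delta v_j|\big)\le C, \tag{B.3}
$$

$$
\sum_j\left(\int_{B_j}\big(|\mathcal R[v_j]|+h^{-1}|v_j-w|\big)+\int_{B_j\cap\Gamma}|v_j-w|\right)\le C\delta. \tag{B.4}
$$

*Proof.* **Step 1: exceptional indices.** Let $v_j$ be the mean of $w$ over $B_j^*$. Then $\mathcal R[v_j]=-g$, and these boxes have total volume $O(h)$.

By the Poincaré and trace inequalities, the other terms of (B.4) are at most $C\int_{B_j^*}|Dw|$. They are also at most $Ch^d$. For indices near $t=0$ or $t=T$, the first bound sums to $Ch$. The remaining exceptional indices lie near faces of codimension two and number $O(h^{1-d})$, so the second bound sums to $Ch$.

**Step 2: the frozen equation.** Fix a non-exceptional $j$. Write $n=n_j=(n_t,n_x)$, $D_\perp=\Pi_jD$ and $y=w-g_j(t-t_j)$. We use a cylinder $Z\subset B_j^*$ with axis $n$ and axial coordinate $s$.

- For an interior index, $s=n\cdot(z-z_j)$ ranges over $(-2\kappa h,2\kappa h)$, and the cross-section is the ball of radius $\kappa h$.
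- For a face index, $s\in[0,5\kappa h)$ is the distance from the face, and the cross-section is the projection of $B_j$ onto it.

In both cases $B_j\subset Z$. Fix $z_*\in Z$ and let $G$ be a primitive of $G'(r)=n_t+A(z_*,r)\cdot n_x$. Since $|A(z,w)-A(z_*,y)|\le Ch$ in $Z$,

$$
|G'(y)\partial_sy-\varepsilon\Delta y|\le CE,\qquad E:=|\mathcal R[w]|+|g-g_j|+|D_\perp y|+(h+\varepsilon/h)|Dy|. \tag{B.5}
$$

We have $\sum_j\int_Z|g-g_j|\le Ch$. This follows from Poincaré's inequality for interior indices, and from the total volume $O(h)$ for face indices. Theorem 2.2 now gives

$$
\sum_j\int_Z|Dy|\le C,\qquad\sum_j\int_ZE\le C\delta. \tag{B.6}
$$

**Step 3: the jumps are almost admissible.** Let $Z(s)$ be the cross-section at $s$, let $U(s)$ be the mean of $y$ over it, and put

$$
e(s)=\int_{Z(s)}\big(h|D_\perp y|+\varepsilon|\nabla y|\big).
$$

Poincaré's inequality gives $\int_{Z(s)}|y-U(s)|\le Ce(s)$.

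Take all nodes $s_i=(i+\vartheta)\delta h$, $i\in\mathbb Z$, in the range of $s$, keeping only $i\ge1$ for a face index. By averaging, we can choose $\vartheta\in[0,1)$ so that the numbers $e_i=e(s_i)$ satisfy $\sum_ie_i\le(\delta h)^{-1}\int e\,ds$. For a face index, add the node $s_0=0$, at which $U=0$, and assign it the value $e_i=0$. By (2.4),

$$
\sum_j\sum_ie_i\le C\Big(\delta+\frac{\varepsilon}{\delta h}\Big)\le C\delta. \tag{B.7}
$$

Put $U_i=U(s_i)$ and $b_i=U_{i+1}-U_i$, and let $Z_i$ be the part of $Z$ between $s_i$ and $s_{i+1}$. The slabs $Z_i$ cover $B_j$, and

$$
h^d\sum_i|b_i|\le h^d\int|U'|\,ds\le C\int_Z|Dy|. \tag{B.8}
$$

Indices with $b_i=0$ need no profile. For the others, put $H_i(\theta)=G(U_i+\theta b_i)/b_i$ and

$$
\gamma_i=|b_i|\Big(H_i(0)+H_i(1)-2\min_{[0,1]}H_i\Big).
$$

For the slab adjacent to a face, put instead $\gamma_0=|b_0|(H_0(1)-\min H_0)$. We claim that

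$$
h^d\gamma_i\le C\Big(\int_{Z_i}E+e_i+e_{i+1}\Big). \tag{B.9}
$$

Let $\eta$ be smooth and convex with $|\eta'|\le1$, and let $q'=\eta'G'$. By (B.5),

$$
\partial_sq(y)-\varepsilon\operatorname{div}\big(\eta'(y)\nabla y\big)\le CE.
$$

Let $\omega$ be a compactly supported cutoff on the cross-section, with $0\le\omega\le1$, $|D\omega|\le C/h$ and $\int\omega\ge ch^d$. Multiply by $\omega$ and integrate over $Z_i$. The term containing $D\omega$ is bounded by $C\int_{Z_i}E$. On each end of the slab, the viscous flux and the error from replacing $q(y)$ by $q(U)$ are bounded by $Ce(s)$. Hence

$$
h^d\big(q(U_{i+1})-q(U_i)\big)\le C\Big(\int_{Z_i}E+e_i+e_{i+1}\Big).
$$

For the slab adjacent to a face this holds provided $\eta'(0)=0$. Indeed, $y=0$ on the face, so both contributions of that end vanish.

Let $r_\theta=U_i+\theta b_i$ with $0<\theta<1$. As $\eta(r)$ tends to $|r-r_\theta|$, the difference $q(U_{i+1})-q(U_i)$ tends to $|b_i|(H_i(0)+H_i(1)-2H_i(\theta))$. At a face, let $\eta(r)$ tend to $(\operatorname{sgn}(b_0)(r-r_\theta))^+$ instead. The limit is then $|b_0|(H_0(1)-H_0(\theta))$. Taking the supremum over $\theta$ proves (B.9).

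**Step 4: insertion of the profiles.** Choose $c_0\in(0,1)$ so small that $|n_x|<c_0$ implies $|G'|\ge\frac12$ on the range of $y$. Put $\ell=\varepsilon|n_x|^2$ if $|n_x|\ge c_0$, and $\ell=\varepsilon$ otherwise.

Let $\Theta_i$ be the profile of Lemma B.1 for $H_i$. Let $\bar s_i=(s_i+s_{i+1})/2$, except that $\bar s_0=0$ at a face. With $i_0$ the first index, define

$$
V(s)=U_{i_0}+\sum_ib_i\,\Theta_i\Big(\frac{s-\bar s_i}{\ell}\Big),\qquad v_j=g_j(t-t_j)+V(s).
$$

This uses $O(\delta^{-1}\cdot\delta^{-6})$ neurons.

If $|s-\bar s_i|\ge\delta h/2$, every tanh in the $i$-th profile has an argument of modulus at least

$$
\delta^{-2}\Big(\frac{\delta^6}{2\varepsilon}-\frac2\delta\Big)\ge\frac{\delta^4}{4\varepsilon}\ge\tfrac14\varepsilon^{-3/7}.
$$

Up to negligible terms in $C^2$, at most one profile therefore differs from $0$ or $1$ at any $s$, and $V=U_i+b_i\Theta_i((s-\bar s_i)/\ell)$ on $[s_i,s_{i+1}]$. This gives the pointwise bounds. Together with (B.6) and (B.8), it also gives (B.3).

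Next, up to a negligible term,

$$
\int_{s_i}^{s_{i+1}}\big|G'(V)V'-\varepsilon|n_x|^2V''\big|\,ds\le C(\gamma_i+\delta|b_i|). \tag{B.10}
$$

If $|n_x|\ge c_0$, this is Lemma B.1 after rescaling. At a face only the second integral of that lemma is needed. If $|n_x|<c_0$, the left side is at most $C|b_i|$, while $\gamma_i\ge|b_i|/2$ because $|H_i'|\ge\frac12$.

In $B_j$ we have

$$
\mathcal R[v_j]=g_j-g+G'(V)V'-\varepsilon|n_x|^2V''+O(h|V'|).
$$

By (B.6)–(B.10), it follows that $\sum_j\int_{B_j}|\mathcal R[v_j]|\le C\delta$.

On $[s_i,s_{i+1}]$ we have $|V-U|\le2\int_{s_i}^{s_{i+1}}|U'|$ up to a negligible term. So, again up to such a term,

$$
h^{-1}\int_{B_j}|v_j-w|\le C\int_Z|D_\perp y|+C\delta\int_Z|Dy|.
$$

This sums to $C\delta$. Finally, $B_j$ does not meet $\Gamma$ for an interior index. For a face index, $w=0$ and $|v_j|=|V(0)|\le C\delta$ on $B_j\cap\Gamma$. This proves (B.4). ∎

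### B.5. The case $\varepsilon<\delta^7/8$: assembly

For $\sigma\in[0,h]^{d+1}$, the cubes $I_j=z_j+\sigma+[-h,0)^{d+1}$ tile space-time. With superscripts denoting coordinates, put

$$
\chi_j(z)=\prod_{i=0}^d\frac12\left(\tanh\frac{z^i-z_j^i-\sigma^i+h}{\varepsilon}-\tanh\frac{z^i-z_j^i-\sigma^i}{\varepsilon}\right),\qquad v=\sum_{j\in\mathcal J}\chi_jv_j .
$$

The $\chi_j$ are positive and sum to one over $\mathbb Z^{d+1}$. At $z\in\overline\Omega$, those with $z\notin B_j$ are negligible in total, together with their first and second derivatives. Hence $|v|+\varepsilon|\nabla v|\le C$. Since $w=u$ on $\Gamma$, (B.4) gives $\|v-u\|_{L^1(\Gamma)}\le C\delta$.

Let $\phi_\sigma(z)=\exp\big(-\operatorname{dist}(z,\bigcup_j\partial I_j)/\varepsilon\big)$. For $z\notin I_j$,

$$
\chi_j+\varepsilon|D\chi_j|+\varepsilon^2|D^2\chi_j|\le C\phi_\sigma .
$$

If $z\in I_l\cap\Omega$, then $z\in B_l$, and $v-v_l=\sum_{j\ne l}\chi_j(v_j-v_l)$ up to negligible terms in $C^2$. Also,

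$$
|\mathcal R[v]-\mathcal R[v_l]|\le C\big(|D(v-v_l)|+\varepsilon|\Delta(v-v_l)|+|v-v_l|\,|\nabla v_l|\big).
$$

Using $|v_j-v_l|\le|v_j-w|+|v_l-w|$, we obtain, up to a negligible term,

$$
|\mathcal R[v]|\le\sum_j\mathbf 1_{B_j}\Big(|\mathcal R[v_j]|+C\phi_\sigma\big(\varepsilon^{-1}|v_j-w|+|Dv_j|+\varepsilon|\Delta v_j|\big)\Big).
$$

On the right side only $\phi_\sigma$ depends on $\sigma$, and its mean over $\sigma$ is at most $C\varepsilon/h$ at every point. By (B.3) and (B.4), some $\sigma$ therefore gives

$$
\|\mathcal R[v]\|_{L^1(\Omega)}\le C\delta+C\varepsilon/h\le C\delta .
$$

Each $\chi_jv_j$ is a product of $d+2$ factors, each an affine combination of $t$ and of first-layer neurons. By (P), both $t$ and this product can be reproduced to any accuracy in $C^2$ with a bounded number of neurons. We obtain a network with two hidden layers that satisfies (B.1). Its size is at most

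$$
Ch^{-d-1}\delta^{-7}=C\delta^{-5(d+1)-7}\le C\delta^{-9(d+1)}.
$$

This completes the proof of Theorem 4.1. ∎

## Appendix C. Proof of Theorem 5.1

Put $\mathfrak e_k=v_k-u_k$. By (3.1) and Lemma 2.1,

$$
|\mathfrak e_k|+\varepsilon_k|\nabla\mathfrak e_k|\le C. \tag{C.1}
$$

**(i)** Let $\beta_k=\int_0^1A_k(z,u_k+\theta\mathfrak e_k)\,d\theta$, so that $|\beta_k|\le C_1$. The difference of the convection terms is $\operatorname{div}(\beta_k\mathfrak e_k)+O(|\mathfrak e_k|)$. Kato's inequality gives

$$
\partial_t|\mathfrak e_k|+\operatorname{div}(\beta_k|\mathfrak e_k|)-\varepsilon_k\Delta|\mathfrak e_k|\le|\mathcal R_k[v]|+C_2\sum_l|\mathfrak e_l|.
$$

Test with $\omega_k=1-\exp(-\Lambda\operatorname{dist}(x,\partial\Omega_s)/\varepsilon_k)$, where $\Lambda>C_1$. We have $\varepsilon_k|\nabla\omega_k|=\Lambda(1-\omega_k)$. The distance function is concave on the cube, so $\varepsilon_k^2\Delta\omega_k\le-\Lambda^2(1-\omega_k)$ as measures. Since $\varepsilon_k\le1$,

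$$
\frac d{dt}\int\omega_k|\mathfrak e_k|+\Lambda(\Lambda-C_1)\int(1-\omega_k)|\mathfrak e_k|\le\int|\mathcal R_k[v]|+\Lambda\int_{\partial\Omega_s}|v_k|+C_2\sum_l\int|\mathfrak e_l|.
$$

Choose $\Lambda$ with $\Lambda(\Lambda-C_1)\ge mC_2+1$. Sum over $k$ and write $|\mathfrak e_l|=\omega_l|\mathfrak e_l|+(1-\omega_l)|\mathfrak e_l|$. The second part is absorbed on the left. Gronwall's inequality then bounds both $\sup_t\int\omega_k|\mathfrak e_k|\,dx$ and $\int_\Omega(1-\omega_k)|\mathfrak e_k|$ by $C\mathcal L(v)$.

**(ii)** Multiply the error equation by $\mathfrak e_k$ and integrate by parts:

$$
\begin{aligned}
\varepsilon_k\|\nabla\mathfrak e_k\|_{L^2(\Omega)}^2\le{}&\tfrac12\|\mathfrak e_k(0,\cdot)\|_{L^2}^2+\int_\Sigma\big(\varepsilon_k|\nabla\mathfrak e_k|+C|\mathfrak e_k|\big)|\mathfrak e_k|\\
&+\int_\Omega\Big(|\mathcal R_k[v]|+C\sum_l|\mathfrak e_l|\Big)|\mathfrak e_k|.
\end{aligned}
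$$

By (C.1) and (i), the right side and $\|\mathfrak e_k\|_{L^2(\Omega)}^2$ are both at most $C\mathcal L(v)$.

**(iii)** Let $\eta''=\psi$ with $\eta(0)=\eta'(0)=0$, and let $q(z,r)=\int_0^r\eta'(r')A_k(z,r')\,dr'$. Then

$$
\begin{aligned}
\varepsilon_k\psi(v_k)|\nabla v_k|^2={}&\eta'(v_k)\big(S_k(z,v)+\mathcal R_k[v]\big)+(\operatorname{div}_xq)(z,v_k)\\
&-\partial_t\eta(v_k)-\operatorname{div}\big[q(z,v_k)\big]+\varepsilon_k\Delta\eta(v_k).
\end{aligned} \tag{C.2}
$$

The same identity holds for $u$, with zero residual. Subtract the two, multiply by $\varphi$, and move all derivatives onto $\varphi$.

Apart from the residual, the interior and initial terms are differences of Lipschitz functions of $v$ and $u$. The lateral terms vanish for $u$, and by (3.1) they are at most $C\|\varphi\|_{C^1}|v_k|$ for $v$. The claim follows from (i). ∎

## Appendix D. Proof of Theorem 5.3

We use three published facts about sets definable in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$.

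- **(O1)** This structure is o-minimal [27]. In particular, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- **(O2)** A definable function on an open set is analytic on a dense open subset [28].
- **(O3)** A Hausdorff limit of members of a bounded definable family of compact sets is definable [29].

Tanh networks of size at most $N$ are realized by finitely many architectures. So they form a definable family, also after composition with affine maps. Applying (O1) to the zero sets of $\partial_xv_\varepsilon(t,\cdot)$ and using $|v_\varepsilon|\le M$, we get

$$
\sup_t\int_0^1|\partial_xv_\varepsilon|\,dx\le C_N. \tag{D.1}
$$

The number $\mathcal L_{\rm fix}(0)$ does not depend on $\varepsilon$. Hence $\mathcal R_\varepsilon=\mathcal R[v_\varepsilon]$ is bounded in $L^2$ on each compact subset of $\Omega$, independently of $\varepsilon$ and $N$.

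**Step 1: the networks dissipate no energy.** We claim that

$$
\varepsilon\int_Q|\partial_xv_\varepsilon|^2\to0\quad\text{for every closed rectangle }Q\subset\Omega. \tag{D.2}
$$

In this step, constants may depend on $N$ and $Q$. Suppose that (D.2) fails, so that the left side is bounded below along a sequence. By (D.1) and (3.1), there is $c>0$ such that the set of times $t$ with $\max_{x:(t,x)\in Q}\varepsilon|\partial_xv_\varepsilon|\ge c$ has measure at least $c$.

Let $Q'=I'\times I''\Subset\Omega$ be a rectangle containing $Q$ in its interior. We have $\|\partial_xv_\varepsilon\|_{L^2(\Omega)}^2\le C/\varepsilon$ and

$$
(\partial_t-\varepsilon\partial_x^2)v_\varepsilon=\mathcal R_\varepsilon-A(v_\varepsilon)\partial_xv_\varepsilon .
$$

A cutoff and Plancherel's theorem give $\varepsilon^3\|\partial_x^2v_\varepsilon\|_{L^2(Q')}^2\le C$. By Fubini's theorem and Chebyshev's inequality, there are therefore points $z_\varepsilon=(t_\varepsilon,x_\varepsilon)\in Q$ with

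$$
\varepsilon|\partial_xv_\varepsilon(z_\varepsilon)|\ge c,\qquad\varepsilon^3\int_{I''}|\partial_x^2v_\varepsilon(t_\varepsilon,x)|^2dx\le C,\qquad\int_{|t-t_\varepsilon|<\sqrt\varepsilon}\int_{I''}|\mathcal R_\varepsilon|^2\le C\sqrt\varepsilon .
$$

Put $W_\varepsilon(z)=v_\varepsilon(z_\varepsilon+\varepsilon z)$. Then $|W_\varepsilon|+|\partial_xW_\varepsilon|\le M$, and

$$
\partial_tW_\varepsilon+A(W_\varepsilon)\partial_xW_\varepsilon-\partial_x^2W_\varepsilon\to0\quad\text{in }L^2_{\rm loc}(\mathbb R^2).
$$

So $W_\varepsilon$ is locally bounded in the parabolic Sobolev space $W^{2,1}_2$. A subsequence converges locally uniformly to a solution of $W_t+A(W)W_x=W_{xx}$, which is smooth. The functions $W_\varepsilon(0,\cdot)$ are bounded in $H^2_{\rm loc}$, so they converge in $C^1_{\rm loc}$. Thus $W_x(0,0)\ne0$.

The graph of $W$ over $[-1,1]^2$ is definable by (O3). By (O2), $W$ is analytic near some point where $W_x\ne0$. Near that point,

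$$
A(W)=\frac{W_{xx}-W_t}{W_x}.
$$

Inverting $x\mapsto W(t,x)$ shows that $A$ is analytic on an interval. This contradiction proves (D.2).

**Step 2: the solution does dissipate energy.** The functions $u_\varepsilon$ converge in $L^1$ to the entropy solution $u_0\in BV(\Omega)$ [21]. All characteristic speeds lie in $[0,\frac15]$, so $u_0$ vanishes near the lateral boundary and agrees with the solution of the Cauchy problem. Since $\min(A\circ\xi)'<-1$, a shock forms before $t=1$.

By (C.2) with $\psi=1$, the densities $\varepsilon|\partial_xu_\varepsilon|^2$ converge in distributions to the entropy dissipation measure $\mathfrak m$ of $u_0$. This measure is concentrated on the shock curves, and it is nonzero because the flux is strictly convex [22, Chapter XI]. Choose a compact Lebesgue-null set $F$ with $\mathfrak m(F)>0$, contained in the interior of a closed rectangle $Q\subset\Omega$.

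Let $\varphi$ be smooth and supported in $Q$, with $0\le\varphi\le1$ and $\varphi=1$ on $F$. Identity (C.2) gives

$$
\int\varphi\,\varepsilon|\partial_xu_\varepsilon|^2\le\int\varphi\,\varepsilon|\partial_xv_\varepsilon|^2+C\|\varphi\|_{C^2}\|v_\varepsilon-u_\varepsilon\|_{L^1(\Omega)}+M\|\varphi\|_{L^2}\|\mathcal R_\varepsilon\|_{L^2(Q)},
$$

with $C$ independent of $N$. Since $F$ is null, we can fix $\varphi$, independently of $N$, so that the last term is at most $\mathfrak m(F)/2$. Letting $\varepsilon\to0$ and using (D.2), we obtain

$$
\liminf_{\varepsilon\to0}\|v_\varepsilon-u_\varepsilon\|_{L^1(\Omega)}\ge\frac{\mathfrak m(F)}{2C\|\varphi\|_{C^2}}=:c_*>0 .
$$

This proves Theorem 5.3. ∎
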